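# INTEGRAL POINTS ON THE HIGHER FACES OF CONVEX POLYHEDRA

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A polyhedron may have fractional vertices and yet have an integral point on every edge, or on every face of dimension $k$. This paper asks which matrices force this to happen for all integral right-hand sides.

Let $A$ be an integral matrix with $n$ columns and rank $n$, having no zero row and no two rows equal or opposite. Consider the polyhedra

$$P(b;b')=\{x \mid b\le Ax\le b'\}$$

with integral or infinite bounds. Hoffman and Kruskal [6] showed that all faces of all these polyhedra contain integral points exactly when $A$ is unimodular. Suppose we ask this only of the faces of dimension at least $k$, where $1\le k\le n$. Our main result, Theorem 3, says that little freedom is gained. *Either $A$ is still unimodular, or it has at most $fn$ rows and becomes unimodular when at most $f$ rows are deleted. Here $f$ is bounded in terms of $k$ alone.* A unimodular matrix, by contrast, may have $n(n+1)/2$ rows.

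The theorems are stated in Section 1. Theorem 1, proved in Section 2, gives necessary conditions on the minors of $A$, which are also sufficient in the case of edges. Theorem 2 is an arithmetical statement about matrices satisfying these conditions, and Theorem 3 follows from it at once. Its proof occupies Sections 3, 4, and 5. Theorem 4 treats polyhedra with bounds on the variables. Section 6 gives examples.

The closest earlier results are these. Let $\Delta$ be the largest absolute value of an $n$ by $n$ minor. Veselov and Chirkov [10] showed that full-dimensional polyhedra contain integral points when $\Delta\le2$; the sufficiency part of Theorem 1 is a quick consequence of their theorem. Kuhlmann and Weismantel [7] showed that the vertices of the integer hull lie on faces of dimension at most $\Delta-1$. Their theorem finds integral points on some low faces, whereas we study what follows from having them on all faces of a given dimension.

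For fixed $\Delta$ the largest possible number of rows is quadratic in $n$, by work of Heller [5] and of Lee, Paat, Stallknecht, and Xu [8]. In [8] there are matrices with $\Delta=2$ and $n(n+1)/2+n$ rows, from which at least $n$ rows must be deleted to reach a unimodular matrix. Thus neither conclusion of Theorem 3 follows from a bound on determinants alone.

## 1. DEFINITIONS AND THEOREMS

Except in Theorem 4, $A$ is an integral $m$ by $n$ matrix of rank $n$. The components of $b,b',c,c'$ are integers or $\pm\infty$. We call $A$ *reduced* if it has no zero row and no two rows which are equal or opposite. Discarding such rows does not change the family of non-empty polyhedra $P(b;b')$.

We say that $A$ has the *$k$-integral property* ($k$-i.p.) if, for all $b$ and $b'$, every face of $P(b;b')$ of dimension at least $k$ contains an integral point. A face of $P(b;b')$ is again a polyhedron of the same form. So the $k$-i.p. says that $b\le Ax\le b'$ has an integral solution whenever its real solutions form a set of dimension at least $k$.

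"Independent" always means linearly independent over the rationals. For an independent set $S$ of rows, $\gcd(S)$ is the greatest common divisor of its minors of order $|S|$. By the Smith normal form (compare [6, Lemma 5]), the following are equivalent: $\gcd(S)=1$; the rows of $S$ satisfy no non-trivial relation modulo any prime; $Sx=\beta$ has an integral solution for every integral $\beta$. A matrix of any rank is *unimodular* if $\gcd(S)=1$ for every independent set $S$ of its rows. For $A$ itself this means $\Delta=1$.

**THEOREM 1.** Let $1\le k\le n$. If $A$ has the $k$-i.p., then

(1.1) $\gcd(S)=1$ for every independent set $S$ of at most $n-k$ rows;

(1.2) $\Delta\le D$, where $D=k+1$ if $n>(k-1)2^k$, and $D=2^k$ otherwise.

Conversely, if (1.1) holds and $\Delta\le 2$, then $A$ has the $k$-i.p. In particular, for $k=1$ conditions (1.1) and (1.2) are necessary and sufficient.

**THEOREM 2.** There is an absolute constant $C$ with the following property. Suppose that $A$ is reduced, that $1\le k\le n$, that (1.1) holds, and that $\Delta\ge2$. Then

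(1.3) $m\le (k\Delta)^C\,n$;

(1.4) by deleting at most $(k\Delta)^C$ rows we can obtain a matrix of rank at most $n-k$, which by (1.1) is unimodular.

Put $f=(kD)^C$. Then $f$ is at most exponential in $k$ for all $n$, and polynomial in $k$ when $n>(k-1)2^k$. Theorems 1 and 2 together give the main result.

**THEOREM 3.** Suppose $A$ is reduced and has the $k$-i.p., where $1\le k\le n$. Then either $A$ is unimodular, or $A$ has at most $fn$ rows and can be made unimodular by deleting at most $f$ rows.

Now define

$$Q(b;b';c;c')=\{x\mid b\le Ax\le b',\ c\le x\le c'\}.$$

A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. The constant $C$ can be chosen so that the following also holds.

**THEOREM 4.** Let $A$ be an integral $m$ by $n$ matrix of any rank, with no zero row or column and with no two rows and no two columns proportional. Let $1\le k\le n$, and suppose that $m>fn$ or $n>fm$. Then (1.5) and (1.6) are equivalent:

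(1.5) every face of dimension at least $k$ of every $Q(b;b';c;c')$ contains an integral point;

(1.6) $A$ is totally unimodular.

So for such a matrix, integral points on all faces of dimension at least $k$ force all vertices to be integral.

Besides [6], we shall use two published results.

(1.7) (Veselov and Chirkov [10].) Suppose an integral matrix $M$ has $d$ columns, rank $d$, and all $d$ by $d$ minors at most $2$ in absolute value. If $\beta$ is integral and $\{x\mid Mx\le\beta\}$ has dimension $d$, then it contains an integral point.

(1.8) (Heller [5] for $\Delta=1$; [8, Theorem 2] in general.) A reduced integral matrix with $d$ columns, rank $d$, and all $d$ by $d$ minors at most $\Delta$ in absolute value has at most $\Delta^2d(d+1)/2$ rows.

## 2. PROOF OF THEOREM 1

Suppose $A$ has the $k$-i.p. If $S$ is independent and $|S|\le n-k$, then for each integral $\beta$ the set $\{x\mid Sx=\beta\}$ is a polyhedron $P(b;b')$ of dimension at least $k$. It contains an integral point, so (1.1) holds.

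Let $B$ consist of $n$ independent rows, let $J$ be a set of $k$ of the indices $1,\dots,n$, and let $\beta$ be integral. The conditions

$$\beta_i\le (Bx)_i\le\beta_i+1\quad(i\in J),\qquad (Bx)_i=\beta_i\quad(i\notin J)$$

define a polyhedron of dimension $k$, so they have an integral solution. Hence every element $-\beta$ of the group $\mathbb Z^n/B\mathbb Z^n$ is the sum of a subset of the unit vectors $e_i$, $i\in J$. The group has order $|\det B|$, so $|\det B|\le2^k$. If $n>(k-1)2^k$, we can choose $J$ so that these $k$ unit vectors are equal in the group. There are then at most $k+1$ subset sums. This proves (1.2).

Conversely, suppose (1.1) holds and $\Delta\le2$. Let $P=P(b;b')$ have dimension $d\ge k$. We may replace the infinite bounds by large finite ones without lowering the dimension. The affine hull of $P$ is $\{x\mid Sx=\beta\}$, where $S$ consists of $n-d$ independent rows and $\beta$ is integral. As $\gcd(S)=1$, a change of basis of $\mathbb Z^n$ turns $S$ into the first $n-d$ unit vectors. Fix the first $n-d$ variables at the values $\beta$. What remains is a full-dimensional polyhedron in $d$ variables with integral data. Its matrix has rank $d$, and each non-zero $d$ by $d$ minor is, up to sign, an $n$ by $n$ minor of $A$. By (1.7) it contains an integral point. This proves Theorem 1.

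## 3. THREE KINDS OF ROWS

We now assume the hypotheses of Theorem 2. A quantity is called *bounded* if it is at most some fixed polynomial in $k$ and $\Delta$. As $k\Delta\ge2$, such a quantity is at most a fixed power of $k\Delta$. If $n<8(k+8)$, then $m$ is bounded by (1.8), and we may delete every row. So we assume

$$n\ge 8(k+8).$$

Choose rows $y_1,\dots,y_n$ with determinant $\pm\Delta$, and call this basis $B$. A *signed row* is a row of $A$ or its negative. Write each signed row as $r=\sum r_iy_i$, and call the numbers $r_i$ its *coordinates*. Cramer's rule and the choice of $B$ give

(3.1) every square matrix formed from the coordinates of signed rows has determinant at most $1$ in absolute value.

In particular $|r_i|\le1$. Let $G$ be the quotient of $\mathbb Z^n$ by the lattice generated by $B$. It has order $\Delta$, so each $\Delta r_i$ is an integer. The *order* of $r$ is its order in $G$, that is, the least common denominator of its coordinates. A row is *whole* if its order is $1$, *half* if its order is $2$, and *exceptional* otherwise. This section disposes of the whole and the exceptional rows.

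**LEMMA 1.** Let $p$ be a prime. If a non-trivial relation $\sum u_aa\equiv0 \pmod p$ holds among the rows $a$ of an independent set, then more than $n-k$ of the $u_a$ are non-zero modulo $p$.

PROOF. The rows with non-zero coefficients form an independent set whose gcd is divisible by $p$. Apply (1.1).

**LEMMA 2.** The signed rows have at most $3\Delta^2w^2$ different restrictions to any set of $w\ge1$ coordinates.

PROOF. The restrictions of the vectors of $\mathbb Z^n$ to these coordinates form a lattice which contains $\mathbb Z^w$ with index at most $\Delta$. In a basis of this lattice the restricted rows are integral and have rank $w$. By (3.1) their $w$ by $w$ determinants are at most $\Delta$ in absolute value. Apply (1.8), allowing for signs and for the zero vector.

A *circuit* is a minimal dependent set of rows, and a *triangle* is a circuit of three rows.

**LEMMA 3.** A whole row has at most $k\Delta$ non-zero coordinates. There are at most $(k\Delta)^2n$ whole rows.

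PROOF. By (3.1) the coordinates of the whole rows form a totally unimodular matrix. We first show that every circuit $\Gamma$ of whole rows has at most $k\Delta$ members. This gives the first assertion, since the $y_i$ are whole.

Take $r\in\Gamma$ and extend $\Gamma-r$ to a basis $B'$ of whole rows. Then $|\det B'|=\Delta$, and $r=\sum_{a\in B'}\epsilon_aa$, where $\epsilon_a=\pm1$ on $\Gamma-r$ and $\epsilon_a=0$ elsewhere. Let $p$ be a prime factor of $\Delta$. There is a non-trivial relation $\sum_{a\in B'}g_aa\equiv0\pmod p$, and by Lemma 1 at most $k-1$ of the $g_a$ vanish modulo $p$.

For a non-zero residue $\alpha$, let $N_\alpha$ consist of the $a\in\Gamma-r$ with $g_a\equiv\alpha\epsilon_a$. The relation

$$\alpha r+\sum_{a\in B'}(g_a-\alpha\epsilon_a)a\equiv0 \pmod p$$

involves only $r$ and $B'-N_\alpha$. If $N_\alpha$ is not empty these rows are independent, so Lemma 1 gives $|N_\alpha|\le k$. Therefore

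$$|\Gamma|\le1+(k-1)+(p-1)k\le k\Delta .$$

As $A$ is reduced, the whole rows form a simple regular matroid. It remains to show that such a matroid, with rank $\rho$ and no circuit larger than $t$, has at most $t^2\rho$ elements. (This is an analogue of the Erdős–Gallai bound for graphs without long cycles.) If there is no circuit, this is clear. Otherwise let $\Gamma$ be a largest circuit, and let $e\in\Gamma$. Every triangle $\{e,a,a'\}$ lies in the span of $\Gamma$, since otherwise $(\Gamma-e)\cup\{a,a'\}$ would be a larger circuit. By (1.8) this span has at most $t^2$ elements. So contracting $e$ and discarding parallel copies removes at most $t^2$ elements. It lowers the rank by one and creates no circuit larger than $t$. Induction completes the proof.

**LEMMA 4.** If $r$ has order $\lambda\ge2$, then all but at most $k\Delta$ of its coordinates are $\pm1/\lambda$.

PROOF. Write $\lambda r=\sum\lambda_iy_i$. The $\lambda_i$ are integers with $|\lambda_i|\le\lambda\le\Delta$, and the $n+1$ coefficients $\lambda,\lambda_1,\dots,\lambda_n$ have no common factor. The rows with non-zero coefficients form a circuit.

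Let $p$ be a prime dividing some non-zero coefficient. Modulo $p$ the relation is non-trivial and involves only a proper subset of this circuit. By Lemma 1, at most $k$ of the $n+1$ coefficients are divisible by $p$. Every $\lambda_i$ other than $\pm1$ is divisible by such a prime; for $\lambda_i=0$, take a prime factor of $\lambda$. There are at most $\Delta$ such primes.

**LEMMA 5.** Let $r$ and the members of a family $F$ be signed rows which are all equal in $G$. Let $J$ be a set of coordinates at which $r$ is not an integer. If each member of $F$ differs from $r$ in at most $K$ coordinates of $J$, then there are at most $2\Delta K$ coordinates of $J$ at which some member differs from $r$.

PROOF. Choose a minimal subfamily $r^1,\dots,r^t$ which exhibits all these coordinates. By minimality there are $i_1,\dots,i_t$ in $J$ such that $r^j$ differs from $r$ at $i_l$ if and only if $j=l$. Put $\alpha_l=r_{i_l}$. The only other number in $[-1,1]$ congruent to $\alpha_l$ modulo $1$ is $\alpha_l-\operatorname{sgn}\alpha_l$. So the matrix $(r^j_{i_l})$ becomes $(|\alpha_l|-\delta_{jl})$ when column $l$ is multiplied by $\operatorname{sgn}\alpha_l$. Its determinant is

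$$\pm\Bigl(1-\sum_l|\alpha_l|\Bigr).$$

By (3.1), $\sum|\alpha_l|\le2$. As $|\alpha_l|\ge1/\Delta$, we have $t\le2\Delta$, and the lemma follows.

**LEMMA 6.** The number of exceptional rows is bounded.

PROOF. As $|G|=\Delta$, it is enough to count the rows $r'$ which are equal in $G$ to a given row $r$ of order $\lambda\ge3$. The numbers $1/\lambda$ and $-1/\lambda$ are not congruent modulo $1$. So by Lemma 4 each $r'$ differs from $r$ in at most $2k\Delta$ coordinates, and $r$ has at most $k\Delta$ integral coordinates. By Lemma 5, all the $r'$ agree with $r$ outside one set of at most $4k\Delta^2+k\Delta$ coordinates. Apply Lemma 2 to this set.

## 4. THE HALF ROWS

Suppose there are half rows. Each has coordinates in $\{0,\pm\frac12,\pm1\}$. If $\Omega$ is the set of coordinates at which a half row is $\pm\frac12$, then doubling the row shows that

$$\sum_{i\in\Omega}y_i\equiv0\pmod2. \tag{4.1}$$

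So $|\Omega|>n-k$ by Lemma 1. The set $\Omega$ is the same for all half rows. For the sum of two different relations (4.1) would involve at most $2k-2\le n-k$ rows, contrary to Lemma 1.

Let $H$ be the matrix of signs $2r_i$, where $r$ runs over the half rows and $i$ over $\Omega$. For $k=1$ such matrices are relatives of those studied by Truemper [9] and by Choi and Vallée [1], though we do not use their results. We shall show that $H$ has few different rows, and that any set of its rows has few different columns.

A 4 by 4 matrix of signs is *Hadamard* if its columns are orthogonal. This is so if and only if the four columns have the same product of entries and no two of them are equal or opposite. The property survives transposition and changes of sign of rows and columns. Given a Hadamard submatrix of a larger matrix of signs, its *weight* is the number of columns of the larger matrix which have this same product on its four rows. Changes of sign do not affect the weight.

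**LEMMA 7.** Every Hadamard submatrix of $H$ has weight at most $k+3$.

PROOF. Let $r^1,\dots,r^4$ be its rows, and let $J$ be the set of columns counted by its weight. The vector $s=r^1+\dots+r^4$ has integral coordinates. For $i\in\Omega$, the coordinate $s_i$ is odd exactly when column $i$ has product $-1$ on the four rows. So the relation

$$r^1+\dots+r^4+\sum s_iy_i\equiv0\pmod2$$

omits the $y_i$ whose columns have product $+1$. Its sum with (4.1) omits those whose columns have product $-1$. One of these two relations therefore involves only $r^1,\dots,r^4$ and the $y_i$ with $i\notin J$. These rows are independent, because $r^1,\dots,r^4$ have rank $4$ on $J$. By Lemma 1, $4+n-|J|>n-k$.

Now let $M$ be any matrix of signs, and $J$ a non-empty set of its columns. Two rows are *alike on $J$* if they are equal or opposite there. This divides the rows into *classes on $J$*. The *distance* between two classes is the least number of columns of $J$ in which a row of one differs from a row of the other or from its negative.

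If $i\in J$ and $|J|\ge2$, each class on $J-i$ is the union of one or two classes on $J$. In the second case we say that $i$ *splits* it. By removing columns one at a time we obtain the following principle.

(4.2) Suppose that in every $J$ with $|J|\ge2$ at most one column splits $L$ or more classes, where $L\ge1$. Then there are at most $L|J|$ classes on every $J$.

The next lemma shows what happens when two columns both split many classes.

**LEMMA 8.** Let $K\ge1$, and suppose the rows of $M$ and their negatives have at most $\nu$ restrictions to any set of at most $3K$ columns. Let $i,i'$ be distinct columns in $J$. Suppose that $i$ splits three classes whose mutual distances on $J-i$ are at least $K$, and that $i'$ splits more than $\nu$ classes. Then $M$ has a Hadamard submatrix of weight at least $K$, whose columns lie in $J$ and include $i$.

PROOF. We change the signs of rows freely. Represent the three classes by rows $\alpha^1,\alpha^2,\alpha^3$ having $+1$ in column $i'$. As these classes are split by $i$, we may later prescribe the entries of these rows in column $i$ without changing them elsewhere in $J$. Any two of them differ in at least $K$ columns of $J-\{i,i'\}$. Choose $K$ such columns for each of the three pairs, and let $W$ be the set of all the chosen columns.

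Represent the classes split by $i'$ by rows having $+1$ in column $i$. Their entries in column $i'$ may likewise be prescribed. As $|W|\le3K$, two of these rows, $\gamma$ and $\delta$, agree on $W$. They are not alike on $J-i'$, so they differ in some column $j'$ of $J-\{i,i'\}$.

Two of $\alpha^1,\alpha^2,\alpha^3$ agree in column $j'$; call them $\alpha$ and $\beta$. Let $j$ be one of the $K$ columns chosen for this pair. Now prescribe the free entries so that

$$\alpha_i\ne\beta_i,\qquad \alpha_i\gamma_i\ne\alpha_j\gamma_j,\qquad \gamma_{i'}\ne\delta_{i'},\qquad \alpha_{i'}\gamma_{i'}\ne\alpha_{j'}\gamma_{j'}.$$

In columns $i$ and $j$ we have $\alpha\ne\beta$ and $\gamma=\delta$. In columns $i'$ and $j'$ we have $\alpha=\beta$ and $\gamma\ne\delta$. So all four columns have product $-1$ on the rows $\alpha,\beta,\gamma,\delta$. The pair of products $(\alpha\beta,\alpha\gamma)$ takes four different values in these columns, so no two of them are equal or opposite. Thus we have a Hadamard submatrix. In each of the $K$ columns chosen for $\alpha$ and $\beta$ we have $\alpha\ne\beta$ and $\gamma=\delta$, so its weight is at least $K$.

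**LEMMA 9.** The number of half rows is at most a bounded multiple of $n$.

PROOF. Take $M=H$ and $K=k+4$. Lemma 2 supplies a bounded $\nu$ for Lemma 8. By Lemmas 5 and 2 there is a bounded $\mu$ such that, on any set of columns, at most $\mu$ classes lie at distance less than $K$ from a given class. So among more than $2\mu$ classes there are three at mutual distances at least $K$.

Put $L=\max(2\mu,\nu)+1$. If two columns of some $J$ each split $L$ or more classes, Lemma 8 would give a Hadamard submatrix of weight at least $k+4$, contrary to Lemma 7. So by (4.2) there are at most $Ln$ classes on $\Omega$. The rows of one class, suitably signed, differ only in the fewer than $k$ coordinates outside $\Omega$. By Lemma 2 each class has bounded size.

We define likeness and classes of columns, on a set of rows, by transposition.

**LEMMA 10.** On any non-empty set $Y$ of half rows, the columns of $H$ fall into at most $(k+8)|Y|$ classes.

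PROOF. Suppose two rows $r,r'$ of some set $Y$ each split at least $k+8$ classes of columns. Apply Lemma 8 to the transpose of $H$, with $K=1$ and $\nu=8$. We obtain a Hadamard submatrix of $H$ whose rows lie in $Y$ and include $r$.

Each class split by $r$ contains two columns which, suitably signed, agree on $Y-r$ and differ at $r$. These two columns have opposite products on the four rows. So the submatrix has weight at least $k+8$ in $H$, contrary to Lemma 7. Now apply (4.2).

## 5. PROOF OF THEOREMS 2 AND 4

PROOF OF THEOREM 2. Lemmas 3, 6, and 9 give (1.3). To prove (1.4) we find $k$ independent equations of the form $r_u=\pm r_v$ which hold for all but a bounded number of rows $r$.

The averaging used below is of the kind familiar from Haussler's packing theorem [4], and the quantity estimated in (5.1) is a form of the star number of Hanneke and Yang [3]. Davies, Hatzel, Knauer, McCarty, and Ueckerdt [2] have used such packing arguments to find short circuits in matroids.

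Let $h$ be the number of half rows, and put

$$s=\Bigl\lfloor \frac n{8(k+8)}\Bigr\rfloor\ge1,\qquad z=\frac{32(k+8)h}{n}.$$

By Lemma 9, $z$ is bounded. If $h=0$, let $\Omega$ be the set of all coordinates, and regard all columns as alike.

By Lemma 3 the whole rows have at most $(k\Delta)^3n$ non-zero coordinates altogether. Let $\Omega'$ consist of the $u\in\Omega$ at which at most $4(k\Delta)^3$ whole rows are non-zero. Then

$$|\Omega'|\ge n-k-n/4\ge n/2.$$

For a column $u$ and a set $Y$ of half rows, let $Z(u,Y)$ consist of the half rows $r\notin Y$ for which some column is alike with $u$ on $Y$ but not on $Y\cup\{r\}$. We claim that

(5.1) in any set $Y'$ of $s+1$ half rows, at most four rows $r$ satisfy $r\in Z(u,Y'-r)$.

Suppose $r^1,\dots,r^t$ do so. For each $j$ there is a column $v_j$ which, suitably signed, differs from $u$ on $Y'$ only in row $r^j$. Sign the rows so that $u$ has positive entries. The coordinates of $r^1,\dots,r^t$ at $v_1,\dots,v_t$ then form the matrix $(\frac12-\delta_{jl})$, whose determinant is $\pm(1-t/2)$. So $t\le4$ by (3.1).

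Suppose $h>s$. By (5.1), the average of $|Z(u,Y)|$ over the sets $Y$ of $s$ half rows is at most

$$4\binom h{s+1}\Big/\binom hs\le\frac{4h}{s+1}\le z .$$

Hence there is a set $Y$ of $s$ half rows with $\sum_{u\in\Omega'}|Z(u,Y)|\le z|\Omega'|$. If instead $h\le s$, let $Y$ consist of all the half rows, so that every $Z(u,Y)$ is empty. In either case the set

$$\Omega''=\{u\in\Omega'\mid |Z(u,Y)|\le2z\}$$

has at least $n/4$ members. By Lemma 10 they fall into at most $n/8$ classes on $Y$.

Choose a representative in $\Omega''$ for each of these classes. At least $n/8\ge k$ members of $\Omega''$ are not representatives. Take $k$ of them, $u_1,\dots,u_k$, and let $v_j$ be the representative of $u_j$. There are signs $\sigma_j$ such that every row of $Y$ satisfies

$$r_{u_j}=\sigma_j\,r_{v_j}\qquad(j=1,\dots,k). \tag{5.2}$$

These equations are independent, as $u_j$ occurs only in the $j$-th.

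A half row which violates the $j$-th equation lies in $Z(u_j,Y)$. A whole row which violates it is non-zero at $u_j$ or $v_j$. So (5.2) is violated by at most $2kz$ half rows, at most $8k(k\Delta)^3$ whole rows, and, by Lemma 6, a bounded number of exceptional rows. Delete these. The remaining rows lie in a subspace of dimension $n-k$. This proves (1.4) and Theorem 2, and with it Theorem 3.

PROOF OF THEOREM 4. That (1.6) implies (1.5) is contained in [6, Theorem 2]. Suppose (1.5) holds and (1.6) fails, and put

$$A^*=\begin{bmatrix}A\\ I\end{bmatrix}.$$

Then $A^*$ has rank $n$, has the $k$-i.p., and is not unimodular. After reduction it still has at least $m$ rows, so $m\le fn$ by Theorem 3. We shall show that $n$ is at most a bounded multiple of $m$. As the number $\Delta$ for $A^*$ is at most $D$, this gives $n\le fm$ when $C$ is large enough, and so contradicts the hypothesis.

We may assume $n\ge8(k+8)$. Use the notation of Sections 3 and 4 for $A^*$, and let $N$ be the $m$ by $n$ matrix of coordinates of the rows of $A^*$ outside $B$.

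The linear relations among the rows of $A^*$ form a space of dimension $m$, and the coefficient of each row is a linear form on this space. If we take the coefficients of the rows of $A$ as parameters, the forms belonging to the rows of $I$ are given by the columns of $-A$. So there are $n$ non-zero forms, no two of them proportional. If we take the coefficients of the rows outside $B$ as parameters, every form is either a parameter or is given by a column of $-N$. Hence $N$ has at least $n-m$ different columns.

Set aside the columns outside $\Omega$, those in which a whole row of $N$ is non-zero, and those in which an exceptional row of order $\lambda$ is not $\pm1/\lambda$. By Lemmas 3, 4, and 6 their number is at most a bounded multiple of $m$.

In any other column $i$ the whole rows have zeros. The entries of the exceptional rows are determined by the homomorphism $r\mapsto r_i \bmod 1$ on $G$, for which there are at most $\Delta$ possibilities. For the entries of the half rows there are at most $2(k+8)m$ possibilities, by Lemma 10. So $n-m$ is at most a bounded multiple of $m$. This proves Theorem 4.

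## 6. HOW LARGE THE CONSTANTS MUST BE

Both values of $D$ in (1.2) are attained. For $n=k$ the matrix $2I$ has the $k$-i.p. and $\Delta=2^k$, since a closed interval of positive length with ends in $\frac12\mathbb Z$ contains an integer. For any $n\ge k$, let $A$ be a square matrix whose columns generate the lattice

$$\{\beta\in\mathbb Z^n\mid \beta_1+\dots+\beta_n\equiv0 \pmod{k+1}\}.$$

Then $\Delta=k+1$. In a box with integral bounds and dimension at least $k$, the sums of the components of the integral points include $k+1$ consecutive integers. So the box meets the lattice, and $A$ has the $k$-i.p.

The same example shows that two-sided bounds matter here, although they do not for $k=0$. If $k+1$ is replaced by any modulus, every face of positive dimension of $\{x\mid Ax\ge b\}$ still contains an integral point, while $\Delta$ is arbitrary.

Next, in each conclusion of Theorem 3 the constant must be at least about $k$, however large $n$ may be. Take the complete bipartite graph with $k$ hubs and $t\ge k$ other vertices, which we call leaves. Consider the integral functions on its vertices which vanish at the first hub and have even sum over the leaves. They form a lattice of rank $n=t+k-1$. Let the rows of $A$ express the differences along the edges in a basis of this lattice.

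The independent sets of rows are the forests. Every spanning tree has determinant $\pm2$, since the lattice has index $2$ among the integral functions vanishing at the first hub. A forest with at most $n-k=t-1$ edges misses some leaf. Any integral differences on such a forest can be realized in the lattice, because the value at the missed leaf can correct the parity. So (1.1) holds, and $A$ has the $k$-i.p. by Theorem 1. It has $k(n-k+1)$ rows. If fewer than $k$ rows are deleted, a spanning tree survives and the matrix is still not unimodular.

Finally, Theorem 4 needs some hypothesis on the shape of $A$. The incidence matrix of an odd cycle has determinant $\pm2$, and all its proper minors are $0$ or $\pm1$. By Theorem 1, applied to $A^*$, it satisfies (1.5) with $k=1$.

We have not determined the best value of $f$. Nor have we given a necessary and sufficient condition on the minors when $k\ge2$ and $\Delta\ge3$.
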